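\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\uhead}[1]{\medskip\noindent\underline{\textbf{#1}}}

\title{Short Regret Proofs for Position-Aware Multinomial Logit Bandits:\\ One Argument for Multiplicative and General Position Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online assortment selection and positioning under the Multinomial Logit (MNL) model, with $N$ products, $K$ positions and $T$ customers. Chen, Dai, Lyu, and Zhou (2026) proved that their policy P2MLE-UCB has regret $\tilde O(\sqrt{NT})$ when position effects are multiplicative and known. We give a short proof for the same policy with the same tuning. It uses Markov's inequality for a likelihood ratio, one deterministic revenue inequality, and one telescoping sum. The resulting bound implies the original one for all parameter values. It has no burn-in term, and it depends on the smallest position effect only through logarithms.

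The same argument proves their $\tilde O(\sqrt{KNT})$ bound for GP2-UCB under general position effects. We also give a short proof of their matching lower bound, and remove its restriction $K\le N/4$.
\end{abstract}

\section{Introduction}

In the Multinomial Logit (MNL) model, a customer picks one of the displayed products, or none, with probability proportional to its attraction. On a ranked page, the attraction of a product also depends on where it is shown. A platform that does not know the attractions must therefore learn both what to show and where to show it.

\citet{chen2026} study this problem in two models. Their main theorem concerns \emph{multiplicative position effects}. It states that the policy P2MLE-UCB, which revises its display after every customer, has regret $\tilde O(\sqrt{NT})$. This matches the lower bound of \citet{luo2025}. For \emph{general position effects}, they show that the policy GP2-UCB has regret $\tilde O(\sqrt{KNT})$ and that this rate is optimal.

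Their upper-bound proofs measure estimation error on the scale of the attractions. On that scale a confidence radius has two terms, one of which involves the unknown parameter. The proofs obtain these radii from Freedman's inequality and peeling. They then set aside a burn-in period to control the second term, and use another concentration argument to show that enough feedback arrives during that period.

Our aim is to show that these steps can be dropped if error is measured between \emph{square roots} of attractions. On this scale the confidence radius is a single term that does not involve the unknown parameter, and the revenue loss is at most a Euclidean norm.

\subsection{Our Contributions}

We reprove the three theorems of \citet{chen2026} without using any of their lemmas. Our theorems are numbered to match theirs.

\head{A short proof for the multiplicative model.}
Theorem~\ref{thm:mult} rests on two facts. First, the maximized pairwise likelihood ratio has mean at most $eT$, and it controls the estimation error on the square-root scale (Lemma~\ref{lem:lr}). Second, the loss of an optimistic display is at most its no-purchase probability times the square-root error, capped at one (Lemma~\ref{lem:rev}). A no-purchase gives feedback on every displayed product, so the expected \emph{squared} losses are bounded by a telescoping sum.

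\head{The same proof for the general model.}
Both facts hold in both models. Theorem~\ref{thm:gen} needs only a deterministic check of the confidence bound that GP2-UCB uses.

\head{A short lower bound with a wider range.}
For Theorem~\ref{thm:lb} we draw the favored product of each position independently, allowing repetitions. Each position can then be treated as an ordinary $N$-armed problem, and no counting of partial matchings is needed.

\subsection{Related Literature}

\head{Position-aware MNL bandits.}
The closest work is \citet{chen2026}, to whom both policies and all three regret rates proved here should be credited. Table~\ref{tab} compares the proofs. \citet{luo2025} analyze an epoch-based policy, which repeats a display until a no-purchase occurs. Earlier, \citet{grant2020} obtained an $\tilde O(\sqrt{NT})$ bound for an epoch-based policy with known position effects and unit revenues. They also noted that the theory of \citet{agrawal2019}, applied to product--position pairs, gives $\tilde O(\sqrt{KNT})$. Those analyses rely on concentration for epoch counts and do not cover the policies studied here.

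\begin{table}[ht]
\centering\small
\caption{The two analyses of P2MLE-UCB.}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline\hline
 & \citet{chen2026} & This paper\\
\hline
Estimation error & Freedman's inequality and peeling & Markov's inequality\\
Displays versus comparisons & Azuma--Hoeffding at stopping times & not needed\\
Summation over rounds & burn-in and two weighted sums & one telescoping sum\\
Additive term in the bound & up to $\tilde O(NK^2)$ & $1$\\
Dependence on $\tmin$ & $1/\tmin$ & logarithmic\\
\hline\hline
\end{tabular}
\end{table}

\head{Other works on assortment selection.}
\citet{saha2024} analyze round-based MNL bandits through comparisons with the outside option. From them and from \citet{chen2026} we take the device of replacing the probability of a comparison by its indicator. The first half of our proof of Lemma~\ref{lem:rev} is the standard linearization of the revenue \citep{dinkelbach1967,rus2010,yang2020}. It reproves the monotonicity of the optimal revenue \citep[Lemma A.3]{agrawal2019}. Revenue-error bounds that carry the no-purchase probability as a factor also go back to that line of work. What we add is the capped square-root form of the bound, and its use on squared losses.

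\head{Statistical tools.}
Likelihood-ratio confidence sets are classical \citep{robbins1970}, and \citet{lee2024} center them at a constrained maximum likelihood estimator in bandit problems. Lemma~\ref{lem:lr} is an elementary instance of this method and of the Hellinger analysis of maximum likelihood \citep{wong1995}. Hellinger distance has also been used in offline assortment learning \citep{dong2025} and in semi-bandit problems \citep{hu2026,zhuo2026}. Our telescoping sum is the scalar case of the elliptical potential argument \citep{abbasi2011}. The lower bound follows the change of measure of \citet{auer2002}, with a product prior as in \citet{audibert2014} and attractions of order $1/K$ as in \citet{chenwang2018} and \citet{chen2026}.

\subsection{Notations and Organization}

\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, use $\log$ for the natural logarithm, and let $\tilde O$ suppress logarithmic factors. Our conventions are $0^0=1$, $0/0=0$, and $x/0=\infty$ for $x>0$.

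\noindent\textbf{Organization.} Section~\ref{sec:model} puts the two models in a common notation. Sections~\ref{sec:mult} and~\ref{sec:gen} recall the policies and state the results. All proofs are in the supplementary materials at the end.

\section{Problem Formulation}\label{sec:model}

Let $1\le K\le N$. A \emph{display} $(S,\sigma)$ is a set $S\subseteq[N]$ together with an injection $\sigma:S\to[K]$. Product $i$ has a known revenue $r_i\in[0,1]$, and an attraction $\alpha_{i,k}\in(0,1]$ at position $k$. A customer shown $(S,\sigma)$ chooses the outside option $0$ with probability
\[
q(S,\sigma)=\Big(1+\sum_{i\in S}\alpha_{i,\sigma(i)}\Big)^{-1},
\]
and chooses $i\in S$ with probability $q(S,\sigma)\,\alpha_{i,\sigma(i)}$. For any positive matrix $\beta$, put
\[
R(S,\sigma;\beta)=\frac{\sum_{i\in S}r_i\beta_{i,\sigma(i)}}{1+\sum_{i\in S}\beta_{i,\sigma(i)}},
\qquad\text{and let}\qquad R^\star=\max_{(S,\sigma)}R(S,\sigma;\alpha).
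\]
In round $t\in[T]$, a possibly randomized policy uses the past to select $(S_t,\sigma_t)$, and then observes the choice $i_t$. Its loss and regret are
\[
\Delta_t=R^\star-R(S_t,\sigma_t;\alpha)\in[0,1],\qquad \Reg(T)=\E\sum_{t=1}^T\Delta_t .
\]

Both models below have the form $\alpha_{i,k}=\theta_k\,v^\star_{j(i,k)}$. The weights $\theta_k\in(0,1]$ are known, and $\tmin=\min_k\theta_k$. There are $d$ unknown parameters $v_j^\star\in(0,1]$, and each index $j$ belongs to a single product $i(j)$.

\subsection{Multiplicative Position Effects Model}
Here $\alpha_{i,k}=\theta_kv_i^\star$, where $\theta_k$ is the effect of position $k$. Thus $j(i,k)=i$ and $d=N$.

\subsection{General Position Effects Model}
Here the $\alpha_{i,k}$ are unrelated. Thus $j(i,k)=(i,k)$, $d=KN$, and every $\theta_k$ equals $1$.

\section{Algorithm and Regret Analysis for Multiplicative Effects}\label{sec:mult}

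We set up the estimator in the common notation, so that Section~\ref{sec:gen} can reuse it.

\uhead{Pairwise likelihood.}
Let $\theta_j^t=\theta_{\sigma_t(i)}$ if $j=j(i,\sigma_t(i))$ for some $i\in S_t$, and let $\theta_j^t=0$ otherwise. Define
\[
x_j^t=\theta_j^t\,\one\{i_t\in\{0,i(j)\}\},\qquad
D_j^t=\sum_{s<t}x_j^s,\qquad
W_j^t=\sum_{s<t}\one\{\theta_j^s>0,\ i_s=i(j)\}.
\]
So $D_j^t$ is a weighted count of the comparisons of $j$ with the outside option, and $W_j^t$ counts those that $j$ won. Up to a factor that does not depend on $v$, their likelihood is
\[
\Lambda_j^t(v)=\frac{v^{W_j^t}}{\prod_{s<t}(1+vx_j^s)} .
\]
Let $\hat v_j^t$ maximize $\Lambda_j^t$ over $[0,1]$.

When $D_j^t>0$, this is the clipped estimator of \citet{chen2026}. Indeed, their score function is
\[
v\,(\log\Lambda_j^t)'(v)=W_j^t-\sum_{s<t}\frac{vx_j^s}{1+vx_j^s}.
\]
It is strictly decreasing, so $\hat v_j^t$ is the smaller of its root and $1$. (If $j$ won every comparison, the root is read as $+\infty$.)

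\begin{lemma}[Likelihood ratio]\label{lem:lr}
Let $Z_j^t=\Lambda_j^t(\hat v_j^t)/\Lambda_j^t(v_j^\star)$. In either model, under any policy, for all $j$ and all $t\in[T]$,
\[
\text{\rm(a)}\quad \E Z_j^t\le eT,
\qquad\qquad
\text{\rm(b)}\quad D_j^t\Big(\sqrt{\hat v_j^t}-\sqrt{v_j^\star}\Big)^2\le4\log Z_j^t .
\]
\end{lemma}

\uhead{Upper confidence bounds.}
With the tuning prescribed by \citet{chen2026}, both policies use the logarithmic factor
\[
L=\log\!\big(3dT(\lceil\log_2(T/\tmin)\rceil+1)\big)\ \ge\ \log(3dT)\ >\ 1 .
\]
Put $\varepsilon_j^t=(L/D_j^t)^{1/2}$. Let $G_t$ be the event that $\log Z_j^t\le 2L$ for every $j$; it is determined before round $t$. Markov's inequality, a union bound and Lemma~\ref{lem:lr} give
\begin{equation}\label{eq:good}
\P(G_t^c)\le\frac{d\,eT}{(3dT)^2}\le\frac1T,
\qquad\text{and}\qquad
\Big|\sqrt{\hat v_j^t}-\sqrt{v_j^\star}\Big|\le3\varepsilon_j^t\ \text{ for all $j$ on }G_t .
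\end{equation}

The policy \textbf{P2MLE-UCB} sets $u_j^t=1$ if $D_j^t=0$, and otherwise
\begin{equation}\label{eq:ucb}
u_j^t=\hat v_j^t+16\,\varepsilon_j^t\sqrt{\hat v_j^t}+\frac{200+32\sqrt6}{3}\,(\varepsilon_j^t)^2 .
\end{equation}
It offers a display that maximizes $R(\cdot\,;\bar\alpha^t)$, where $\bar\alpha^t_{i,k}=\theta_ku^t_{j(i,k)}$. Ties may be broken in any way. We use only the following property of \eqref{eq:ucb}.

\begin{lemma}[Confidence bounds of P2MLE-UCB]\label{lem:ucb}
On $G_t$, every $j$ satisfies
\begin{equation}\label{eq:index}
u_j^t\ge v_j^\star\qquad\text{and}\qquad D_j^t\Big(\sqrt{u_j^t}-\sqrt{v_j^\star}\Big)^2\le169L .
\end{equation}
\end{lemma}

\subsection{Regret Analysis}

The next lemma turns square-root errors into revenue loss. It needs no upper bound on $\bar\alpha$, which matters because \eqref{eq:ucb} can be very large in early rounds.

\begin{lemma}[Loss of an optimistic display]\label{lem:rev}
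Suppose that $\bar\alpha\ge\alpha$ entrywise and that $(S,\sigma)$ maximizes $R(\cdot\,;\bar\alpha)$. Then
\[
R^\star-R(S,\sigma;\alpha)\le q(S,\sigma)\min\{1,h\},
\quad\text{where}\quad
h=\Big(\sum_{i\in S}\big(\sqrt{\bar\alpha_{i,\sigma(i)}}-\sqrt{\alpha_{i,\sigma(i)}}\big)^2\Big)^{1/2}.
\]
\end{lemma}

The factor $q(S,\sigma)$ stands outside the minimum, and this is why no burn-in is needed. An optimistic display that rarely produces a no-purchase also loses little revenue, however poor the estimates are.

\begin{theorem}\label{thm:mult}
In the multiplicative model, P2MLE-UCB satisfies, for every $T\ge1$,
\[
\Reg(T)\le1+13\sqrt{NTL\log_2(2T/\tmin)}\le1+16\sqrt{NTL(1+\log T)/\tmin}\,.
\]
\end{theorem}

In our notation, the bound in Theorem~1 of \citet{chen2026} is
\[
1+B+\Big(C_6\sqrt{L/\tmin}+C_7L/\tmin\Big)\sqrt{2NT(1+\log T)},
\]
where $B>0$ is the burn-in term, $C_6=8+16\sqrt2$ and $C_7>0$. Since $C_6>16$, Theorem~\ref{thm:mult} implies it for all parameter values.

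\section{Algorithm and Regret Analysis for General Effects}\label{sec:gen}

In the general model, $D_j^t$ is simply the number of comparisons of the pair $j$. The policy \textbf{GP2-UCB} of \citet{chen2026} sets $u_j^t=1$ if $D_j^t=0$. Otherwise, with $\hat p=W_j^t/D_j^t$ and $\varepsilon=\varepsilon_j^t$, it sets
\[
u_j^t=\frac{\bar p}{1-\bar p},\qquad\text{where}\qquad
\bar p=\min\Big\{\hat p+2\varepsilon\sqrt{\hat p(1-\hat p)}+6\varepsilon^2,\ \tfrac12\Big\}.
\]
It then offers a maximizer of $R(\cdot\,;\bar\alpha^t)$, as before.

\subsection{Regret Analysis}

\begin{lemma}[Confidence bounds of GP2-UCB]\label{lem:gp2}
On $G_t$, the values $u_j^t$ of GP2-UCB satisfy \eqref{eq:index}.
\end{lemma}

\begin{theorem}\label{thm:gen}
In the general model, GP2-UCB satisfies, for every $T\ge1$,
\[
\Reg(T)\le1+13\sqrt{KNTL\log_2(2T)}\le1+16\sqrt{KNTL(1+\log T)}\,.
\]
\end{theorem}

This implies Theorem~2 of \citet{chen2026}, which has $4\sqrt{21}>18$ in place of $16$ and an additional term of order $\tilde O(K^3N)$. The rate is optimal up to logarithmic factors.

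\begin{theorem}\label{thm:lb}
Suppose $N\ge2$, $K\le N$ and $T\ge KN/64$. For every policy there is an instance of the general model on which
\[
\Reg(T)\ge\frac1{64}\Big(\frac{19}{20}-\frac{K+1}{2N}\Big)\sqrt{KNT}\ge\frac{\sqrt{KNT}}{320}.
\]
\end{theorem}

This implies Theorem~3 of \citet{chen2026}, which assumes $K\le N/4$ and $T\ge4KN/243$ and asserts a constant of at least $10^{-3}$. In that range our constant exceeds $10^{-2}$.

\section{Conclusion}

On the square-root scale, one short argument bounds the regret of both P2MLE-UCB and GP2-UCB. For the multiplicative model it uses knowledge of the position effects, since the pairwise likelihood must have a single unknown. It does not settle the question, raised by \citet{chen2026}, of whether $\tilde O(\sqrt{NT})$ regret is attainable when those effects are unknown.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
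\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Technical Lemmas}

The upper bounds use nothing beyond the Markov and Cauchy--Schwarz inequalities. The lower bound uses two textbook facts \citep{cover2006}.

\begin{lemma}[Chain rule and Pinsker's inequality]\label{lem:kl}
Let $P$ and $P'$ be the laws of the $T$-round history when one policy is run on two instances. Then
\[
\KL(P\|P')=\E_P\sum_{t=1}^T\KL\big(P(\cdot\mid S_t,\sigma_t)\,\|\,P'(\cdot\mid S_t,\sigma_t)\big),
\]
where the conditional laws are those of the customer's choice. Every function $\tau$ of the history with values in $[0,T]$ satisfies $\E_{P'}\tau\le\E_P\tau+T\sqrt{\KL(P\|P')/2}$.
\end{lemma}

\section{Proofs Omitted in Section~\ref{sec:mult}}

Write $q_t=q(S_t,\sigma_t)$. Let $\E_t$ denote expectation given the first $t-1$ rounds and the display $(S_t,\sigma_t)$. We drop the indices $j$ and $t$ when they are fixed.

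\subsection{Proof of Lemma~\ref{lem:lr}}

(a) Fix $v\in(0,1]$. The ratio $\Lambda(v)/\Lambda(v^\star)$ starts at $1$. It can change in round $s$ only if $\theta=\theta_j^s>0$ and the choice is $0$ or $i(j)$. These two choices have probabilities $q_s$ and $q_s\theta v^\star$. Their contribution to the conditional mean of the factor that multiplies the ratio is
\[
\Big(q_s+q_s\theta v^\star\cdot\frac v{v^\star}\Big)\frac{1+\theta v^\star}{1+\theta v}=q_s+q_s\theta v^\star,
\]
which equals their total probability. Hence the factor has conditional mean $1$, and $\E[\Lambda(v)/\Lambda(v^\star)]=1$ in every round.

Some $v\in\{1/T,2/T,\dots,1\}$ lies in $[\hat v,\hat v+1/T]$. Passing from $\hat v$ to this $v$ does not decrease the numerator of $\Lambda$, and multiplies its denominator by at most $(1+1/T)^T\le e$. Therefore $Z\le e\sum_{m=1}^T\Lambda(m/T)/\Lambda(v^\star)$, and so $\E Z\le eT$.

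(b) For $a,b,x\in[0,1]$,
\[
\frac{(1+x\sqrt{ab})^2}{(1+xa)(1+xb)}=1-\frac{x(\sqrt a-\sqrt b)^2}{(1+xa)(1+xb)}\le e^{-x(\sqrt a-\sqrt b)^2/4}.
\]
Multiplying over $x=x_j^s$ for $s<t$ gives
\[
\Lambda(a)\Lambda(b)\le\Lambda(\sqrt{ab})^2\,e^{-D(\sqrt a-\sqrt b)^2/4}\le\Lambda(\hat v)^2\,e^{-D(\sqrt a-\sqrt b)^2/4}.
\]
Take $a=\hat v$ and $b=v^\star$, divide by $\Lambda(\hat v)^2>0$, and take logarithms. \qed

\subsection{Proof of Lemma~\ref{lem:ucb}}

If $D=0$, then $u=1$ and \eqref{eq:index} is immediate. Let $D>0$. The last coefficient in \eqref{eq:ucb} lies between $9$ and $100$, so
\[
(\sqrt{\hat v}+3\varepsilon)^2\le u\le(\sqrt{\hat v}+10\varepsilon)^2 .
\]
By \eqref{eq:good}, $0\le\sqrt u-\sqrt{v^\star}\le13\varepsilon$. This is \eqref{eq:index}, because $D\varepsilon^2=L$. \qed

\subsection{Proof of Lemma~\ref{lem:rev}}

Let $\rho=R(S,\sigma;\bar\alpha)\in[0,1]$. For any display $(S',\sigma')$ and any positive matrix $\beta$,
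\begin{equation}\label{eq:lin}
\Big(1+\sum_{i\in S'}\beta_{i,\sigma'(i)}\Big)\big(R(S',\sigma';\beta)-\rho\big)=\sum_{i\in S'}(r_i-\rho)\beta_{i,\sigma'(i)}-\rho .
\end{equation}
For $\beta=\bar\alpha$, the right side is at most $0$ for every display, and equals $0$ for $(S,\sigma)$. Removing products from a display leaves a display. It follows that $r_i\ge\rho$ for all $i\in S$, since otherwise removing $i$ would make the right side positive. It also follows that every display satisfies
\[
\sum_{i\in S'}(r_i-\rho)\alpha_{i,\sigma'(i)}\le\sum_{i\in S':\,r_i\ge\rho}(r_i-\rho)\bar\alpha_{i,\sigma'(i)}\le\rho .
\]
By \eqref{eq:lin} with $\beta=\alpha$, this means $R^\star\le\rho$.

For $i\in S$, write $a_i=\alpha_{i,\sigma(i)}$ and $b_i=\bar\alpha_{i,\sigma(i)}$, so that $\sum_{i\in S}(r_i-\rho)b_i=\rho$. Using \eqref{eq:lin} once more,
\[
\frac{R^\star-R(S,\sigma;\alpha)}{q(S,\sigma)}\le\rho-\sum_{i\in S}(r_i-\rho)a_i=\sum_{i\in S}(r_i-\rho)(b_i-a_i).
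\]
The middle expression is at most $1$. For the last one, use $b_i-a_i\le2\sqrt{b_i}(\sqrt{b_i}-\sqrt{a_i})$ and $0\le r_i-\rho\le1-\rho$. By Cauchy--Schwarz, it is at most
\[
2h\Big(\sum_{i\in S}(r_i-\rho)^2b_i\Big)^{1/2}\le2h\sqrt{(1-\rho)\rho}\le h .
\]
The two bounds together prove the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:mult}}

\head{Step I: one round.}
On $G_t$, \eqref{eq:index} gives $\bar\alpha^t\ge\alpha$, and Lemma~\ref{lem:rev} applies with $h^2\le169L\sum_j\theta_j^t/D_j^t$. Since $q_t\le1\le169L$,
\[
\Delta_t^2\,\one\{G_t\}\le169L\sum_j q_t\min\{1,\theta_j^t/D_j^t\}\le169L\sum_j\E_t\min\{1,x_j^t/D_j^t\}.
\]
The second inequality holds because $i_t=0$ has conditional probability $q_t$, and in that case $x_j^t=\theta_j^t$ for every $j$.

\head{Step II: telescoping.}
Fix $j$ and consider $\sum_{t\le T}\min\{1,x_j^t/D_j^t\}$. Rounds with $x_j^t=0$ contribute nothing. The first round with $x_j^t>0$ contributes $1$ and raises $D_j$ to at least $\tmin$. Each later round contributes at most $\log_2(D_j^{t+1}/D_j^t)$, because $\min\{1,y\}\le\log_2(1+y)$ for $y\ge0$. As $D_j^{T+1}\le T$, the sum is at most $\log_2(2T/\tmin)$ on every sample path. Hence
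\[
\E\sum_{t=1}^T\Delta_t^2\,\one\{G_t\}\le169\,dL\log_2(2T/\tmin).
\]

\head{Step III: from squared losses to regret.}
By \eqref{eq:good} and Cauchy--Schwarz,
\begin{equation}\label{eq:final}
\Reg(T)\le\sum_{t=1}^T\P(G_t^c)+\Big(T\,\E\sum_{t=1}^T\Delta_t^2\,\one\{G_t\}\Big)^{1/2}\le1+13\sqrt{dTL\log_2(2T/\tmin)} .
\end{equation}
With $d=N$, this is the first bound of the theorem. The second follows from $13\sqrt{3/2}<16$ and
\[
\log_2(2T/\tmin)\le\tfrac32\big(1+\log T+\log(1/\tmin)\big)\le\tfrac32(1+\log T)/\tmin ,
\]
where we used $1+\log y\le y$. \qed

\section{Proofs Omitted in Section~\ref{sec:gen}}

\subsection{Proof of Lemma~\ref{lem:gp2}}

The case $D=0$ is again immediate, so let $D>0$. By \eqref{eq:good}, it suffices to show that $u\ge v^\star$ and $\sqrt u\le\sqrt{\hat v}+10\varepsilon$. In the variable $z=v/(1+v)$, the likelihood is $\Lambda=z^W(1-z)^{D-W}$. If $\hat p\ge1/2$, then $u=\hat v=1$ and both claims hold. Assume now that $\hat p<1/2$, so that $\hat v=\hat p/(1-\hat p)$ and $\hat p\le\bar p\le1/2$.

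\emph{Width.} By definition, $\sqrt{\bar p}\le\sqrt{\hat p}+\sqrt6\,\varepsilon$. The map $s\mapsto s/\sqrt{1-s^2}$ sends $\sqrt{\hat p}$ to $\sqrt{\hat v}$ and $\sqrt{\bar p}$ to $\sqrt u$. Its derivative $(1-s^2)^{-3/2}$ is at most $\sqrt8$ when $s^2\le1/2$. Thus $\sqrt u-\sqrt{\hat v}\le\sqrt{48}\,\varepsilon\le10\varepsilon$.

\emph{Optimism.} Let $p=v^\star/(1+v^\star)\le1/2$. We need $p\le\bar p$, so we may assume $y=p-\hat p>0$. Put $A=\hat p(1-\hat p)$. For $z\in[\hat p,p]$ we have $z(1-z)\le A+y$. Hence, on $G_t$,
\[
2\varepsilon^2\ge\frac{\log Z}{D}=\int_{\hat p}^{p}\frac{z-\hat p}{z(1-z)}\,dz\ge\frac{y^2}{2(A+y)} .
\]
So $y^2\le4\varepsilon^2A+4\varepsilon^2y$, which gives $y\le2\varepsilon\sqrt A+4\varepsilon^2$. Therefore $p\le\bar p$. \qed

\subsection{Proof of Theorem~\ref{thm:gen}}

The proof of Theorem~\ref{thm:mult} used only \eqref{eq:good}, \eqref{eq:index} and the fact that the display maximizes $R(\cdot\,;\bar\alpha^t)$. By Lemma~\ref{lem:gp2}, all three hold for GP2-UCB. So \eqref{eq:final} and the estimate after it apply with $d=KN$ and $\tmin=1$. \qed

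\subsection{Proof of Theorem~\ref{thm:lb}}

Set every $r_i=1$, and let $\epsilon=\frac18\sqrt{KN/T}\le1$. Draw $a_1,\dots,a_K$ independently and uniformly from $[N]$, and put
\[
\alpha_{i,k}=\frac{1+\epsilon\,\one\{i=a_k\}}{2K}\in(0,1].
\]
Call the pairs $(a_k,k)$ \emph{favored}. Let $\tau_{i,k}$ be the number of rounds in which product $i$ is shown at position $k$. Below, $\E$ without a subscript also averages over $a=(a_1,\dots,a_K)$.

\head{Step I: loss in terms of favored pairs.}
Let $Q$ be the number of distinct values among the $a_k$. Since $K-Q$ is at most the number of pairs $k<k'$ with $a_k=a_{k'}$, we have $\E Q\ge K-K(K-1)/(2N)$.

Place each of these $Q$ products at a position that favors it, and fill the other positions with unused products. This display has total attraction $(K+\epsilon Q)/(2K)\le1$. The display of round $t$ contains some number $H_t\le Q$ of favored pairs, and has total attraction at most $(K+\epsilon H_t)/(2K)$. Total attraction $V$ yields revenue $V/(1+V)$, whose slope on $[0,1]$ is at least $1/4$. Hence $\Delta_t\ge\epsilon(Q-H_t)/(8K)$, and
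\begin{equation}\label{eq:lb}
\E\sum_{t=1}^T\Delta_t\ge\frac{\epsilon}{8K}\Big(T\,\E Q-\sum_{k=1}^K\E\tau_{a_k,k}\Big).
\end{equation}

\head{Step II: change of measure at one position.}
Fix $k$ and all $a_{k'}$ with $k'\ne k$. Let $P_i$ be the law of the history when $a_k=i$. Let $P_0$ be its law when position $k$ favors no product.

The choice laws under $P_0$ and $P_i$ differ only when $i$ is shown at position $k$. In such a round, let $p\le1/(2K)$ be the probability that $i$ is chosen under $P_0$. Passing to $P_i$ multiplies the attraction of $i$ by $1+\epsilon$ and the MNL denominator by $1+p\epsilon$. The divergence in that round is therefore
\[
\log(1+p\epsilon)-p\log(1+\epsilon)\le p\big(\epsilon-\log(1+\epsilon)\big)\le\frac{\epsilon^2}{4K}.
\]
Lemma~\ref{lem:kl} now gives
\[
\E_{P_i}\tau_{i,k}\le\E_{P_0}\tau_{i,k}+T\epsilon\sqrt{\E_{P_0}\tau_{i,k}/(8K)} .
\]
Average over $i$, using $\sum_i\tau_{i,k}\le T$ and the concavity of the square root. Then average over the other $a_{k'}$. This yields
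\[
\E\tau_{a_k,k}\le\frac TN+T\epsilon\sqrt{\frac{T}{8KN}}=\frac TN+\frac{T}{8\sqrt8}\le\frac TN+\frac T{20}.
\]

\head{Step III: combining the bounds.}
Substituting into \eqref{eq:lb},
\[
\E\sum_{t=1}^T\Delta_t\ge\frac{\epsilon T}{8}\Big(1-\frac{K-1}{2N}-\frac1N-\frac1{20}\Big)=\frac{\sqrt{KNT}}{64}\Big(\frac{19}{20}-\frac{K+1}{2N}\Big).
\]
Some value of $a$ gives regret at least this average. Finally, $(K+1)/(2N)\le3/4$ when $K\le N$ and $N\ge2$, which gives the constant $1/320$. \qed

\end{document}
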